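# MAXIMIZING LOCATION FUNCTIONS: FORMULATIONS FROM FEW FUNCTION VALUES AND THEIR LIMITS

Claude

*Autonomous unpublished manuscript*

We study how many values of the objective function are needed to solve the $K$-location (maximum coverage) problem on $n$ sites approximately. The number of clients and the amount of computation are unrestricted. For every fixed ratio below one, $\exp(O(n^{1/4}\log n))$ values, at sets chosen in advance, yield an integer program that attains this ratio in expectation and supplies the corresponding upper bound. General submodular functions require exponentially many values. We prove that the exponent $1/4$ is best possible among algorithms that choose their sets in advance, and we determine the logarithm of their complexity for every $K$, up to logarithmic factors. Benders' inequalities cannot realize these savings: for fixed $K$, no choice of $o(n^{q+1})$ of them improves the guarantee of $q$-enumeration plus greedy by more than $q^2/(eK(K-q))$.

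## 1. Introduction

Three questions arise when the objective of an integer program is available only through a subroutine that evaluates it.

(a) *Information.* An evaluation may be expensive, as when the objective is an expectation over a very large population. One wants to know how many values determine a nearly optimal solution.

(b) *Formulation.* The values have to be assembled into a linear model whose optimum bounds the true optimum. It is convenient if the sets to be evaluated can be listed beforehand, since the model is then built once and solved once.

(c) *Choice of inequalities.* A decomposition method uses inequalities of one prescribed kind. Its bounds may remain weak long after enough information has been collected.

We consider these questions for the $K$-location problem. Let $N=\{1,\dots,n\}$ be the set of sites, let $2\le K<n$, and let $c_{ij}\ge0$ be the profit from serving client $i$ at site $j$. The problem is

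$$V=\max\{v(S): S\subseteq N,\ |S|=K\},\qquad v(S)=\sum_i\max_{j\in S}c_{ij},\quad v(\emptyset)=0. \tag{1.1}$$

We call $v$ a *location function*. An algorithm learns about $v$ only by requesting exact values $v(S)$, and we count only these requests. It may be randomized. It has *guarantee* $\alpha$ if, for every location function, it returns a $K$-set of expected value at least $\alpha V$. It is a *one-round* algorithm if it selects all of its requests before seeing any answer.

Location functions are nondecreasing and submodular. For all functions with these two properties, Nemhauser and Wolsey [15] obtain from $q$-enumeration plus greedy a feasible solution and an upper bound whose ratio is at least

$$\alpha_{K,q}=1-\frac{K-q}{K}\Big(1-\frac1{K-q}\Big)^{K-q}. \tag{1.2}$$

For fixed $K$ they use $O(n^{q+1})$ values and $O(n^q)$ inequalities. By [14], a larger guarantee over that class needs on the order of $n^{q+2}$ values. Thus exceeding $1-1/e$ by a constant costs $n^{\Omega(K)}$ values. When $K$ is a small constant fraction of $n$, the cost is exponential in $n$ [17]. It is remarked in Section 3 of [15] that the optimality theorem does not cover location functions, and that no better initialization of Benders' algorithm for them is known. We take up both points.

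Our main result answers (b). Fix $0<\alpha<1$, and let $Q_\alpha(n,K)$ be the least $Q\ge1$ for which a one-round algorithm with at most $Q$ requests has guarantee $\alpha$. There are positive constants $c,c'$, depending on $\alpha$, such that for large $n$

$$c\,\min\Big\{\sqrt K,\sqrt{\frac{n}{K\ln n}}\Big\}-\ln n\ \le\ \ln Q_\alpha(n,K)\ \le\ c'\min\Big\{\sqrt K,\sqrt{\frac nK}\Big\}\ln n. \tag{1.3}$$

The maximum of $\ln Q_\alpha(n,K)$ over $K$ is therefore $n^{1/4}$, up to logarithmic factors. The upper bound shows that the optimality theorem of [14] fails for location functions by a wide margin.

We answer (a) only in part, because the lower bound in (1.3) is for one round. For unrestricted algorithms and fixed $K$, we prove that the guarantee $1-2^{-K-1}$ requires $n^{K-o(1)}$ values. Concerning (c), we show that for fixed $K$ no initialization of Benders' algorithm with $o(n^{q+1})$ inequalities improves (1.2) by more than $q^2/(eK(K-q))$.

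Two earlier results are close to our upper bound. The approximate inclusion–exclusion formula of Linial and Nisan [12] estimates a union of $K$ sets from unions of $O(\sqrt K)$ of them. The term $\sqrt K$ in the upper bound is a direct application of their formula. Filmus, Schwartz and Smal [10] separate coverage from general submodular functions at $K=n/2$, in polynomial time, with ratios $0.7533$ and $3/4$. They compute the weights of the clients that have few sites and serve the others by random choices. With unlimited computation this idea needs $n^{O(n/K)}$ values, so the two results together give the exponent $1/3$. Our new step is a filter that removes the clients with many sites so completely that approximate inclusion–exclusion can be applied to the rest. A balance of two square roots also gives the exponent $1/4$ for the quantum communication complexity of disjointness under product distributions [3].

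Our lower bound uses good and bad blocks that agree on small sets. Balkanski, Rubinstein and Singer [2] introduced this device for optimization from samples of feasible sets. Here sets of any size may be requested, and an exponentially small discrepancy in an exact answer can reveal the optimum. Section 4 overcomes this difficulty.

Two limitations are inherent. First, the problem is NP-hard to approximate beyond $1-1/e$ [9], and under the gap exponential time hypothesis it needs time $n^{\Omega(K)}$ [13]. The integer programs below should therefore not be expected to be easy. Second, a location function with polynomially many clients can be reconstructed from polynomially many adaptively chosen values [5]. Our hard instances have exponentially many clients.

Section 2 develops the approximations, and Section 3 gives the formulation. Section 4 treats exact values and unrestricted algorithms. Section 5 proves the lower bound in (1.3), and Section 6 deals with Benders' algorithm.

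## 2. Polynomial approximation of location functions

Write $[\,\cdot\,]$ for the indicator of a statement. Since

$$\max_{j\in S}c_{ij}=\int_0^\infty\big[S\cap\{j:c_{ij}>t\}\ne\emptyset\big]\,dt,$$

every location function has the form

$$v(S)=\sum_{\emptyset\ne R\subseteq N}w_R\,[R\cap S\ne\emptyset],\qquad w_R\ge0. \tag{2.1}$$

Conversely, (2.1) is the location function that has one client for each $R$, with profit $w_R$ on $R$ and zero elsewhere. We speak of the *client* $R$ of *weight* $w_R$. The weight left unserved by $S$ is

$$u(S)=v(N)-v(S)=\sum_Rw_R\,[R\cap S=\emptyset].$$

Note that $v(N)\le nV$.

The first lemma is the Chebyshev construction of [12], together with a bound outside the interval of approximation.

**Lemma 1.** *Let $2\le H\le n$, $0<\varepsilon\le1$ and $d=\lceil\frac12\sqrt H\ln(6/\varepsilon)\rceil$. There is a polynomial $P$ of degree $d$ such that $P(0)=0$, $1\le P(t)\le1+\varepsilon$ for $1\le t\le H$, and $|P(t)|\le(4n)^d$ for $0\le t\le n$.*

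**Proof.** Let $C(t)$ be the Chebyshev polynomial of degree $d$ evaluated at $(H+1-2t)/(H-1)$. Then $|C(t)|\le1$ on $[1,H]$, and

$$C(0)\ge\frac12\Big(\frac{\sqrt H+1}{\sqrt H-1}\Big)^d\ge\frac12e^{2d/\sqrt H}\ge\frac3\varepsilon .$$

Put $P(t)=(C(0)-C(t))/(C(0)-1)$. The first two assertions follow. For $0\le t\le n$ the argument of the Chebyshev polynomial has absolute value at most $2n$, so $|C(t)|\le(4n)^d$. Since $C(0)-1\ge2$, the third assertion follows. $\square$

We want to use Lemma 1 with $H$ of order $n/K$, even when this is much smaller than $K$. A client with more than $H$ sites is easy to serve, but it can contribute an error of order $(4n)^d$ times its weight. The next lemma suppresses such clients at a cost that is polynomial in the reciprocal of the accuracy.

**Lemma 2.** *Let $D\ge1$ and $0<\zeta<1$. There are a family $\mathcal Y$ of $O(n\zeta^{-8})$ subsets of $N$ and numbers $\beta_Y$ such that*

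$$\varphi(R)=\sum_{Y\in\mathcal Y}\beta_Y[R\cap Y=\emptyset]$$

*lies in $[0,1]$ for all $R\subseteq N$, is at least $1-\zeta$ when $|R|\le D$, and is at most $\zeta$ when $|R|\ge8D$.*

**Proof.** A *trial* consists of $r=\lceil8\ln(2/\zeta)\rceil$ independent random sets $Z_1,\dots,Z_r$. Each contains each site independently with probability $1/(4D)$. Say that $R$ *passes* if it meets at most $r/2$ of them.

A set with $|R|\le D$ meets $Z_i$ with probability at most $1/4$. A set with $|R|\ge8D$ meets it with probability at least $1-e^{-2}>3/4$. By Hoeffding's inequality, a set of the first kind fails, and a set of the second kind passes, with probability at most $e^{-r/8}\le\zeta/2$.

Let $\varphi(R)$ be the fraction of $\lceil2(n+1)/\zeta^2\rceil$ independent trials that $R$ passes. Apply Hoeffding's inequality again and sum over the $2^n$ sets $R$. With probability at least $1-(2/e)^{n+1}$, every $\varphi(R)$ is within $\zeta/2$ of its expectation. Fix such an outcome.

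The indicator of passing one trial is a multilinear polynomial in the $r$ bits $[R\cap Z_i=\emptyset]$. Each monomial equals $[R\cap Y=\emptyset]$, where $Y$ is a union of some of the $Z_i$. A trial therefore contributes at most $2^r=O(\zeta^{-6})$ sets to $\mathcal Y$. $\square$

## 3. An integer programming formulation and a one-round algorithm

Let $0<\varepsilon\le1/4$ and $b=\lfloor\varepsilon K\rfloor$. If $b\ge1$, put $D=\lceil(n/b)\ln(1/\varepsilon)\rceil$. Call $K$ *large* if $b\ge1$ and $8D<K$, and *small* otherwise.

Take $P$ and $d$ from Lemma 1, with $H=K$ if $K$ is small and $H=8D$ if $K$ is large. If $b=0$ then $K<1/\varepsilon$, and otherwise $b\ge\varepsilon K/2$. Hence in all cases

$$d=O\Big(\ln\frac1\varepsilon\cdot\min\Big\{\sqrt K,\ \sqrt{\frac{n\ln(1/\varepsilon)}{\varepsilon K}}\Big\}\Big). \tag{3.1}$$

If $K$ is small, put $\mathcal Y=\{\emptyset\}$ and $\varphi\equiv1$. If $K$ is large, take $\mathcal Y$ and $\varphi$ from Lemma 2 with

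$$\zeta=\frac{\varepsilon}{n(1+(4n)^d)}.$$

Define $a_0,\dots,a_d$ by $P(t)=\sum_sa_s\binom{K-t}{s}$. For $|T|=K$ this gives

$$P(|R\cap T|)=\sum_{S\subseteq T,\ |S|\le d}a_{|S|}\,[R\cap S=\emptyset]. \tag{3.2}$$

**Algorithm 1**

*Step 1.* Request $v(N)$, and $v(S\cup Y)$ for all $|S|\le d$ and $Y\in\mathcal Y$. Compute

$$g=\Big(1+\frac\varepsilon n\Big)v(N)-\sum_Y\beta_Yu(Y),\qquad g_S=a_{|S|}\sum_Y\beta_Yu(S\cup Y).$$

*Step 2.* Solve the following program, in which $S$ ranges over the sets of size at most $d$:

$$\begin{aligned}\bar\eta=\max\quad&g+\sum_Sg_Sx_S,\\
&x_S\le y_j,\quad j\in S,\\
&x_S\ge1-\sum_{j\in S}(1-y_j),\qquad0\le x_S\le1,\\
&\sum_{j\in N}y_j=K,\qquad y_j\in\{0,1\},\quad j\in N.\end{aligned} \tag{3.3}$$

Let $T^*$ be the set selected by an optimal $y$.

*Step 3.* If $K$ is small, return $\tilde T=T^*$. If $K$ is large, take a uniformly random $(K-b)$-subset of $T^*$ and add $b$ independent, uniformly random sites. Complete the result arbitrarily to a $K$-set $\tilde T$ and return it.

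**Theorem 1.** *Algorithm 1 requests $n^{O(d)}$ values, with $d$ as in (3.1), on a list of sets that depends only on $n$, $K$ and $\varepsilon$. Program (3.3) has $n^{O(d)}$ variables and constraints. For every location function,*

$$\bar\eta\ge V\qquad\text{and}\qquad\mathbb E\,v(\tilde T)\ge(1-4\varepsilon)\,\bar\eta .$$

**Proof.** Since $1/\varepsilon\le e^{2d}$, we have $|\mathcal Y|=n^{O(d)}$. This proves the statements about size.

If $y$ selects $T$, the constraints force $x_S=[S\subseteq T]$. By (3.2) the objective is then

$$U(T)=\frac\varepsilon n v(N)+\sum_Rw_R\,\chi_T(R),\qquad \chi_T(R)=1-\varphi(R)+\varphi(R)P(|R\cap T|).$$

Call a client $R$ *available* if it meets $T$, or if $K$ is large and $|R|>D$. Let $A(T)$ be the total weight of the available clients. We claim that

$$[R\cap T\ne\emptyset]-\frac\varepsilon n\ \le\ \chi_T(R)\ \le\ (1+\varepsilon)\,[R\text{ is available}]+\frac\varepsilon n. \tag{3.4}$$

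For small $K$ this is immediate from Lemma 1. For large $K$ there are three cases.

(i) If $|R|>8D$, then $R$ is available and $|\chi_T(R)-1|\le\zeta(1+(4n)^d)=\varepsilon/n$.

(ii) If $|R|\le8D$ and $R$ is available, then $\chi_T(R)$ is a convex combination of $1$ and $P(|R\cap T|)$. Both numbers lie between $[R\cap T\ne\emptyset]$ and $1+\varepsilon$.

(iii) If $R$ is not available, then $R\cap T=\emptyset$ and $|R|\le D$. Hence $0\le\chi_T(R)=1-\varphi(R)\le\zeta\le\varepsilon/n$.

Summing (3.4) with the weights $w_R$, and using $v(N)\le nV$, we get

$$v(T)\le U(T)\le(1+\varepsilon)A(T)+2\varepsilon V.$$

Thus $\bar\eta\ge V$, and consequently $(1-2\varepsilon)\bar\eta\le(1+\varepsilon)A(T^*)$.

Step 3 serves each client that is available for $T^*$ with probability at least $1-\varepsilon$. This is trivial for small $K$. For large $K$, a client that meets $T^*$ is lost with probability at most $b/K\le\varepsilon$. A client with more than $D$ sites is missed by the added sites with probability at most $e^{-bD/n}\le\varepsilon$. Therefore

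$$\mathbb E\,v(\tilde T)\ge(1-\varepsilon)A(T^*)\ge\frac{(1-\varepsilon)(1-2\varepsilon)}{1+\varepsilon}\,\bar\eta\ge(1-4\varepsilon)\,\bar\eta.\qquad\square$$

Since $\min\{\sqrt K,\sqrt{n/K}\}\le n^{1/4}$, we obtain

**Corollary 1.** *For every fixed $\alpha<1$ and all $K$, a one-round algorithm attains the guarantee $\alpha$ with $\exp(O(n^{1/4}\ln n))$ values. It uses $n^{O(\sqrt K)}$ values for every $K$, and polynomially many when $K/n$ is bounded away from zero.*

## 4. Exact function values and small perturbations

Lower bounds for submodular functions usually exhibit two functions that agree exactly on all sets an algorithm is likely to request. For location functions the natural constructions give only approximate agreement on large sets. We show that sufficiently close agreement can be concealed by adding clients with few sites and small random weights.

The main point is that the rows of the incidence matrix of requests and small clients are far from linearly dependent. For Boolean functions, related bounds on coefficients in terms of the number of monomials appear in [11].

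Throughout Sections 4 and 5, $Q\ge1$ and $\ell=\lfloor\log_2(Q+1)\rfloor$.

**Lemma 3.** *Let $S_1,\dots,S_m$ be distinct nonempty subsets of $N$, with $m\le Q$, and let $c\in\mathbb R^m$ be nonzero. There is a set $R$ with $1\le|R|\le\ell$ such that*

$$\Big|\sum_ic_i\,[R\cap S_i\ne\emptyset]\Big|\ge\frac{\|c\|_1}{3(6n)^\ell}.$$

**Proof.** We prove the following statement by induction on $r\ge0$. Suppose that $\mathcal F$ is a family of fewer than $2^{r+1}$ sets, possibly including $\emptyset$, and that

$$F(R)=\sum_{S\in\mathcal F}c_S[R\cap S=\emptyset]$$

with $c\ne0$. Then $|F(R)|\ge\|c\|_1/(3(6n)^r)$ for some $R$ with $|R|\le r$.

For $r=0$ take $R=\emptyset$. Let $r\ge1$. Each site $j$ divides $\mathcal F$ into the sets that contain $j$ and those that do not. Call the part with fewer members the *minority* at $j$, breaking ties arbitrarily. The *mass* of a subfamily is the sum of its $|c_S|$.

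Suppose that every minority has mass less than $\|c\|_1/(3n)$. The sets that belong to some minority then have total mass less than $\|c\|_1/3$. At most one set belongs to no minority, so there is such a set and its mass exceeds $2\|c\|_1/3$. Hence $|F(\emptyset)|>\|c\|_1/3$.

Otherwise the minority at some $j$ has mass at least $\|c\|_1/(3n)$, and it has fewer than $2^r$ members. Delete $j$ from these members, which keeps them distinct, and let $F'$ be the function they define. If they did not contain $j$, then $F'(R)=F(R\cup\{j\})$. If they did, then $F'(R)=F(R-\{j\})-F(R\cup\{j\})$. Apply the induction hypothesis to $F'$. Passing back to $F$ adds at most one element to $R$ and loses at most a factor of two. This completes the induction.

Now take $\mathcal F=\{\emptyset,S_1,\dots,S_m\}$, $c_\emptyset=-\sum_ic_i$ and $r=\ell$. Then $F(R)=-\sum_ic_i[R\cap S_i\ne\emptyset]$. The set $R$ obtained is nonempty because $F(\emptyset)=0$. $\square$

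We combine Lemma 3 with a Gaussian argument of the kind used for adaptive linear measurements [1]. An algorithm that is run on a function outside its domain is stopped after $Q$ requests and made to return some $K$-set.

**Lemma 4.** *Let $n\ge36$, $0<\theta<1$ and $\Delta=\theta^3n^{-4\ell}$. There is a random set function $\xi$ with the following properties.*

(a) *With probability at least $1-\theta$, $\xi$ is a location function and $\xi(N)\le\theta$.*

(b) *Let $f$ and $f'$ be set functions that vanish on $\emptyset$, and call $S$ revealing if $|f(S)-f'(S)|>\Delta$. Consider a deterministic, possibly adaptive, algorithm with at most $Q$ requests. Let $\pi$ be the probability that it requests a revealing set when run on $f+\xi$. Then its outputs on $f+\xi$ and on $f'+\xi$ are at total variation distance at most $\pi+2\theta$.*

**Proof.** Let $\mathcal R$ consist of the nonempty sets of size at most $\ell$, and put $M=|\mathcal R|\le n^\ell$. Give these sets independent normal weights $\omega_R$, with mean $\mu=\theta/(2M)$ and standard deviation $\sigma=\theta^2/(2M^2)$. Put

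$$\xi(S)=\langle a(S),\omega\rangle,\qquad a(S)_R=[R\cap S\ne\emptyset].$$

By Chebyshev's inequality, all weights lie in $[0,2\mu]$ except with probability at most $M\sigma^2/\mu^2\le\theta$. This proves (a).

For (b), suppose first that no set is revealing. We may assume that the requests are distinct and nonempty. Fix the first $i-1$ answers $z_1,\dots,z_{i-1}$. They determine the requests $S_1,\dots,S_i$. Write

$$a(S_i)=\sum_{h<i}c_h\,a(S_h)+\rho,$$

where $\rho$ is orthogonal to the earlier vectors. With $\Lambda=3(6n)^\ell$, Lemma 3 gives

$$\|\rho\|_2\ge\|\rho\|_\infty\ge(1+\|c\|_1)/\Lambda .$$

By induction on $i$, conditioning on the earlier answers leaves unchanged the distribution of the component of $\omega$ orthogonal to the earlier vectors. Under $f+\xi$ the next answer is therefore normal, with standard deviation $\sigma\|\rho\|_2$ and mean

$$f(S_i)+\sum_{h<i}c_h\big(z_h-f(S_h)\big)+\mu\sum_R\rho_R .$$

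The same statement holds for $f'$. The two means differ by at most $\Delta(1+\|c\|_1)\le\Delta\Lambda\|\rho\|_2$. Each answer thus contributes at most $\frac12(\Delta\Lambda/\sigma)^2$ to the relative entropy of the two sequences of answers. By the chain rule and Pinsker's inequality, and because $\sqrt Q\le2^\ell$, their total variation distance is at most

$$\frac{\sqrt Q\,\Delta\Lambda}{2\sigma}\le\frac{(36n^3)^\ell\Delta}{\theta^2}\le\theta .$$

In general, let $f''$ equal $f$ on the revealing sets and $f'$ on all others. The runs on $f+\xi$ and $f''+\xi$ are at distance at most $\theta$. So the latter run requests a revealing set with probability at most $\pi+\theta$. When it does not, it coincides with the run on $f'+\xi$. $\square$

It is noted in [15], on the basis of [7], that Benders' algorithm may need on the order of $n^K$ values to verify optimality. Lemma 4 shows that no algorithm does substantially better.

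**Theorem 2.** *For fixed $K$, every algorithm for (1.1) with guarantee $1-2^{-K-1}$, adaptive or not, requires $\Omega(n^K/(\ln n)^{2K})$ values.*

**Proof.** We may suppose that $Q\le n^K$. Take $\theta=2^{-K-4}$.

Let $f$ give every client the weight $2^{-n}$, so that $f(S)=1-2^{-|S|}$. For a uniformly random $K$-set $T$, let $f_T$ give the weight $2^{1-n}$ to each client $R$ for which $|R\cap T|$ is odd. Then $f_T(S)=1$ if $T\subseteq S$, and $f_T(S)=f(S)$ otherwise.

A revealing set must contain $T$ and have fewer than $s=\log_2(1/\Delta)=O((\ln n)^2)$ elements. Fix the random choices of the algorithm. Its run on $f+\xi$ is independent of $T$, so the average of $\pi$ over $T$ is at most $Q(s/n)^K$.

Suppose that $Q(s/n)^K\le1/8$. By Lemma 4, the run on $f_T+\xi$ returns $T$ with probability at most $\binom nK^{-1}+1/8+2\theta$. For large $n$ there is thus probability at least $3/4$ that the event in Lemma 4(a) occurs and a set other than $T$ is returned. In that case the output has value at most $1-\frac{15}{16}2^{-K}$, while the optimum is at least $1$. Since $\frac34\cdot\frac{15}{16}>\frac12$, this contradicts the guarantee. Hence $Q>\frac18(n/s)^K$. $\square$

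The perturbation is essential here. Without it, binary search on large sets finds $T$ from $O(K\log n)$ values.

## 5. A lower bound for one-round algorithms

We need two populations of clients that cannot be distinguished on small sets, although one is worth much more than the other. They come from a divided difference on quadratically spaced points. Such points are used in [4, 16] to construct dual polynomials.

**Lemma 5.** *Let $d\ge1$ and $L\ge3$ be integers, and let $X=\{0,1\}\cup\{Li^2:1\le i\le d\}$. There is a function $\psi$ on $X$ such that*

$$\psi(1)=1,\qquad\sum_{t\in X,\ t\ge2}|\psi(t)|\le\frac5L,\qquad\sum_{t\in X}\psi(t)F(t)=0$$

*for every polynomial $F$ of degree at most $d$.*

**Proof.** Put $\Pi(t)=\prod_{t'\in X-\{t\}}(t-t')$ and $\psi(t)=\Pi(1)/\Pi(t)$. The last identity holds because a divided difference on $d+2$ points annihilates polynomials of degree at most $d$.

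We have $|\Pi(1)|\le L^d(d!)^2$. Also

$$\prod_{1\le i\le d,\ i\ne j}|j^2-i^2|=\frac{(d-j)!\,(d+j)!}{2j^2}\ge\frac{(d!)^2}{2j^2},$$

and so $|\Pi(Lj^2)|\ge\frac12L^d(Lj^2-1)(d!)^2$. Hence

$$|\psi(Lj^2)|\le\frac2{Lj^2-1}\le\frac3{Lj^2}.$$

It remains to sum over $j$. $\square$

An example is given in the Appendix.

**Theorem 3.** *For every $0<\alpha<1$ there is a $c>0$ such that, for all sufficiently large $n$ and all $K$,*

$$Q_\alpha(n,K)\ge\frac1n\exp\Big(c\,\min\Big\{\sqrt K,\sqrt{\frac n{K\ln n}}\Big\}\Big).$$

*If $K\le n^{1/3}$, then also $Q_\alpha(n,K)\ge n^{c\sqrt K-1}$.*

**Proof.** Put $h=\lfloor16/\alpha\rfloor+1$, $L=h^2$ and $\theta=1/h$, and assume that $n\ge2h^3$. Let $k$ be an integer such that

$$h^2\le k\le K\le n/(2h), \tag{5.1}$$

and put $d=\lfloor\sqrt k/h\rfloor$. We first show that a one-round algorithm with $Q$ requests cannot have guarantee $\alpha$ if

$$Q\,\frac Kk\Big(40h^2\,\frac\ell d\cdot\frac{kK\ln n}n\Big)^d\le\frac1h . \tag{5.2}$$

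*The instances.* Let $G=\lfloor K/k\rfloor$, so that $Gk\le K<2Gk$. Fix disjoint *groups* $N_1,\dots,N_G$ of sites, each of size

$$n'=\lfloor n/G\rfloor\ge\frac{nk}{2K}\ge hk.$$

In each group choose $h$ disjoint *blocks* of size $k$, uniformly at random. Then choose one block of each group, uniformly at random, to be *good*. Let $T$ be the union of the good blocks.

Let $\psi^+$ and $\psi^-$ be the positive and negative parts of the function in Lemma 5. They are supported in $\{0,\dots,k\}$, because $Ld^2\le k$. They have the same total mass $W$. Since $\psi(0)<0$, we have $W\le1+5/L\le2$.

Put $p=1/(h^2k)$. For a block $B\subseteq N_g$, a random client of *type* $t$ consists of a uniformly random $t$-subset of $B$, together with each site of $N_g-B$ independently with probability $p$. Distribute the weight $\psi^\pm(t)$ over the clients of type $t$ according to this law, and discard empty clients. We obtain the location functions

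$$v_B^\pm(S)=W-(1-p)^{|S\cap(N_g-B)|}\sum_t\psi^\pm(t)\,\frac{\binom{k-t}{a}}{\binom ka},\qquad a=|S\cap B|. \tag{5.3}$$

Let $f$ be the sum of $v_B^-$ over all blocks. Let $f_T$ be the same sum, with $v_B^+$ in place of $v_B^-$ for the good blocks. Take $\xi$ from Lemma 4, independently of everything else. Note that $f+\xi$ does not depend on which blocks are good.

*Values of solutions.* Suppose that the event in Lemma 4(a) occurs, and let $v=f_T+\xi$. The set $T$ has at most $K$ sites and serves all clients of type 1. Hence $V\ge G$. For any $K$-set $S$, the value $v(S)$ is at most the sum of four terms:

(i) the weight of all clients of types $t\ge2$, which is at most $5hG/L=5G/h$;

(ii) the weight of the clients served from outside their own blocks, which is at most $\sum_g hWp\,|S\cap N_g|\le2K/(hk)\le4G/h$;

(iii) the weight of the clients of type 1 served from their own blocks, which is $|S\cap T|/k$;

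(iv) $\xi(N)$, which is at most $1/h$.

Therefore

$$\frac{v(S)}V\le\frac{10}h+\frac{|S\cap T|}{Gk}. \tag{5.4}$$

*Revealing requests.* The ratio of binomial coefficients in (5.3) is a polynomial of degree $a$ in $t$. By Lemma 5, $v_B^+(S)=v_B^-(S)$ whenever $|S\cap B|\le d$.

Put $s=7h^2k\ell\ln n$. If $|S\cap N_g|\ge s$, then (5.3) gives

$$|v_B^+(S)-v_B^-(S)|\le2e^{-p(s-k)}\le2n^{-6\ell}.$$

The sum of these bounds over all groups is at most $2n^{1-6\ell}\le\Delta$. So $S$ can be revealing for $f$ and $f_T$ only if, for some $g$, we have $|S\cap N_g|<s$ and $S$ contains more than $d$ sites of the good block of $N_g$.

That block is a uniformly random $k$-subset of $N_g$. For fixed $S$ and $g$, the probability of this event is at most

$$\Big(\frac{es}d\cdot\frac k{n'}\Big)^d\le\Big(40h^2\,\frac\ell d\cdot\frac{kK\ln n}n\Big)^d .$$

Fix the random choices of the algorithm. Its requests are then fixed sets; this is the only use of the one-round hypothesis. By (5.2), the probability that one of them is revealing is at most $1/h$.

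*The output.* When the algorithm is run on $f+\xi$, its output $S$ is independent of the choice of the good blocks, given the blocks. The expectation of $|S\cap T|/(Gk)$ is then at most $K/(hGk)\le2/h$.

This quantity lies in $[0,1]$. By Lemma 4(b), its expectation in the run on $f_T+\xi$ is at most $2/h+1/h+2\theta=5/h$. The guarantee, Lemma 4(a) and (5.4) now imply $\alpha(1-\theta)\le15/h$. Hence $\alpha\le16/h$, contrary to the choice of $h$.

*Choice of $k$.* For the first assertion take

$$k=\Big\lfloor\min\Big\{K,\ \frac n{160h^2K\ln n}\Big\}\Big\rfloor .$$

If $k\ge h^2$, then (5.1) holds. Suppose that $1\le Q\le2^d/n$. Then $\ell\le d$, and the left side of (5.2) is at most $Qn4^{-d}\le2^{-d}\le1/n$. So a guarantee of $\alpha$ forces $Q>2^d/n$. This inequality is trivial if $k<h^2$, when $d=0$. In either case

$$d\ge\frac1{13h^2}\min\Big\{\sqrt K,\sqrt{\frac n{K\ln n}}\Big\}-2 .$$

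Since $Q\ge1$, the additive constant can be absorbed by decreasing $c$.

For $K\le n^{1/3}$ take $k=K$. If $K<h^2$, the second assertion is trivial for $c\le1/h$. Otherwise (5.1) holds for large $n$. Suppose that $Q\le n^{d/8}$. Then $\ell\le d\ln n$, and for large $n$ the expression in parentheses in (5.2) is at most $n^{-1/4}$. The left side of (5.2) is thus at most $n^{-d/8}\le1/h$. So a guarantee of $\alpha$ forces $Q>n^{\lfloor\sqrt K/h\rfloor/8}$. $\square$

Theorems 1 and 3 give (1.3). Taking $K=\lceil\sqrt{n/\ln n}\,\rceil$ in the lower bound, we obtain

**Corollary 2.** *Fix $0<\alpha<1$. For one-round algorithms,*

$$\Omega\big((n/\ln n)^{1/4}\big)\ \le\ \max_K\,\ln Q_\alpha(n,K)\ \le\ O\big(n^{1/4}\ln n\big).$$

*Moreover, $Q_\alpha(n,K)=n^{\Theta(\sqrt K)}$ for $K_0\le K\le n^{1/3}$, where $K_0$ depends only on $\alpha$.*

## 6. Initial constraints for Benders' algorithm

Consider the usual mixed integer formulation of (1.1) [6]. Its Benders master problem, with a single objective variable, maximizes $\eta$ over binary $y$ with $\sum_jy_j=K$. The constraints have the form

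$$\eta\le\sum_i\lambda_i+\sum_{j\in N}y_j\sum_i(c_{ij}-\lambda_i)^+, \tag{6.1}$$

where the $\lambda_i$ are arbitrary real multipliers. The inequalities used in Section 3 of [15] correspond to $\lambda_i=\max_{j\in S}c_{ij}$. In the next theorem the multipliers may be chosen with complete knowledge of the instance.

**Theorem 4.** *Let $0\le q\le K-2$ and $0<\gamma<1$. There is a location function on $n$ sites such that the optimal value $\eta^*$ of every master problem with fewer than $(\gamma^2n/K^3)^{q+1}$ inequalities (6.1) satisfies*

$$\frac V{\eta^*}\le\frac1{1-\gamma}\Big(1-\Big(1-\frac1{K-q}\Big)^K\Big).$$

**Proof.** Put $p=1/(K-q)$ and $w_R=p^{|R|}(1-p)^{n-|R|}$. Then $V=1-(1-p)^K$. We regard $R$ as a random set with this distribution.

Moving a multiplier $\lambda_R$ to the nearest point of $[0,w_R]$ does not increase the right side of (6.1) at any feasible $y$. So we may write $\lambda_R=w_R(1-\tau(R))$, where $0\le\tau\le1$ and $\tau(\emptyset)=1$. Put $\bar\tau=\mathbb E\,\tau$, and let $\kappa_j$ be the covariance of $\tau(R)$ and $[j\in R]$. The inequality becomes

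$$\eta\le1-\bar\tau+\sum_j(p\bar\tau+\kappa_j)\,y_j,$$

and the coefficient of each $y_j$ is nonnegative.

The variables $[j\in R]$ are independent, so Bessel's inequality gives $\sum_j\kappa_j^2\le1$. Call $j$ *exceptional* for this inequality if $\kappa_j<-\gamma/K$. There are at most $K^2/\gamma^2$ exceptional sites. If a $K$-set $T$ contains at most $q$ of them, the right side at $T$ is at least

$$1-\bar\tau+(K-q)(p\bar\tau-\gamma/K)\ge1-\gamma .$$

A uniformly random $K$-set contains more than $q$ exceptional sites with probability at most $(K^3/(\gamma^2n))^{q+1}$. By the bound on the number of inequalities, some $T$ contains at most $q$ exceptional sites for each of them. Hence $\eta^*\ge1-\gamma$. $\square$

**Corollary 3.** *For fixed $K$ and $0\le q\le K-2$, no choice of $o(n^{q+1})$ inequalities (6.1) guarantees, for all location functions, a ratio of lower to upper bound greater than*

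$$\alpha_{K,q}+\frac{q^2}{eK(K-q)}.$$

**Proof.** Let $n\to\infty$ and then $\gamma\to0$ in Theorem 4. With $p=1/(K-q)$, the resulting bound exceeds $\alpha_{K,q}$ by

$$(1-p)^{K-q}\Big(1-\frac qK-(1-p)^q\Big)\le\frac1e\Big(\frac q{K-q}-\frac qK\Big)=\frac{q^2}{eK(K-q)}.\qquad\square$$

The initialization of [15] is therefore optimal for location functions to first order in $q/K$. For a large fixed $K$, certifying a ratio that exceeds $1-1/e$ by a constant takes $n^{\Omega(K)}$ inequalities (6.1). Program (3.3) certifies any fixed ratio below one with size $n^{O(\sqrt K)}$.

## 7. Conclusion

Location functions can be optimized approximately from far fewer values than general submodular functions. Subexponentially many values, at sets fixed in advance, give an integer program with any prescribed constant accuracy. Up to logarithmic factors in the exponent, no shorter list will do. Benders' master problem cannot exploit this, so its weakness on location problems lies in the form of its inequalities.

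The main question left open concerns adaptive algorithms. Theorem 2 shows that, for the guarantee $1-\varepsilon$, the exponent of $n$ must grow at least like $\log(1/\varepsilon)$ in the worst case over $K$. We do not know whether it must grow with $K$ when $\varepsilon$ is fixed. The instances of Section 5 do not decide this, because their blocks are concealed only from requests chosen in advance. A similar gap remains for the agnostic learning of disjunctions from statistical queries; see [8] for a subexponential upper bound.

## Appendix

We illustrate Lemma 5 with $d=2$ and $L=3$, on a single block of $k=12$ sites with no outside sites. Here $X=\{0,1,3,12\}$ and

$$54\,\psi(0)=-33,\qquad54\,\psi(1)=54,\qquad54\,\psi(3)=-22,\qquad54\,\psi(12)=1 .$$

After scaling by 54, the good block has weight 54 spread evenly over the clients with one site, and weight 1 on the client with all twelve sites. The bad block has weight 22 spread evenly over the clients with three sites. The values of the two functions are as follows.

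| Size of $S$ | 1 | 2 | 3 | 12 |
|---|---|---|---|---|
| Good block | 5.5 | 10 | 14.5 | 55 |
| Bad block | 5.5 | 10 | 13.6 | 22 |

No request with at most two sites distinguishes the blocks, although their total values are in the ratio $5:2$.
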